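\documentclass[onecolumn,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\vect}[1]{{\boldsymbol #1}}
\newcommand{\intg}[1]{[\![#1]\!]}
\newcommand{\1}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vx}{\vect{x}}
\newcommand{\vy}{\vect{y}}
\newcommand{\vw}{\vect{w}}
\newcommand{\vz}{\vect{z}}

\begin{document}
\title{Explicit High-Rate Number-Theoretic Codes with Random-Coding Bounds on Their Distance Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The basic random coding bounds depend only on how many pairs of codewords of each kind a code contains.
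This paper controls these numbers for codes that are defined by congruences and constructed deterministically, in polynomial time for each fixed $\epsilon>0$.
At rates of at least $5/6$, the number of pairs within any given distance is at most $r^{\epsilon n}$ times its value for a random $r$-ary code of length $n$.
This holds at once for the insdel, Levenshtein, Hamming, and Lee distances.
At rates of at least $2/3$, we approach the Gilbert--Varshamov bound for these distances on all but an exponentially small fraction of the codewords.
On every discrete memoryless channel, symmetric or not, the construction comes within $\epsilon$ of the random coding exponent at all rates of at least $5/6$ of the capacity.
Above the critical rate, this exponent is the best possible.
Encoding takes polynomial time; no efficient decoder is claimed.
\end{abstract}

\section{Introduction}
Codes defined by congruences are a standard tool against insertions, deletions, and asymmetric errors.
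Nozaki \cite{nozaki} expressed their distance enumerators, for an arbitrary distance, as double character sums, with the aim of analyzing the decoding error probability.
He evaluated these sums for the Hamming distance on the Varshamov--Tenengolts codes, and left other codes and other distances open.

The natural benchmark for a distance enumerator is that of a random code.
Counting the pairs in a random code gives the Gilbert--Varshamov (GV) bound for any distance \cite{tolhuizen,levenshtein}.
It also gives the random coding exponent of a discrete memoryless channel (DMC), which is optimal above the critical rate \cite{ck}.
We ask whether an explicit number-theoretic code can meet this benchmark.

Forney \cite{forney} and Delsarte and Piret \cite{dp} constructed codes with exponentially small error probability, but with smaller exponents.
Thommesen \cite{thom83,thom87} reached the GV bound and the random coding exponent with concatenated codes whose inner codes are chosen at random.
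Ta-Shma \cite{tashma} came close to the GV bound for the Hamming distance at low rates.
For a fraction $\delta$ of insertions and deletions, Cheng et al.\ \cite{cjlw} and Haeupler \cite{haeupler} gave explicit binary codes of rate $1-O(\delta\log^2(1/\delta))$, whereas the GV bound is $1-O(\delta\log(1/\delta))$.

The closest ideas come from error detection.
In the robust codes of Karpovsky and Taubin \cite{kt}, and in the codes of Cramer et al.\ \cite{amd}, each nonzero difference occurs for few pairs of codewords.
For the binary Hamming distance at high rates, robust codes already give the enumerator of a random code.
That argument needs translation invariance, which edit distances and asymmetric channels lack.
For more general errors, Jafargholi and Wichs \cite{jw} gave randomized constructions, and Li \cite{li} gave explicit non-malleable extractors whose output is a small constant fraction of the input.

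This paper bounds the number of codeword pairs for weights that factor over short segments, even when the segments of the two words are not aligned.
There are three consequences.
\begin{enumerate}
\item At rates $R\ge5/6$, one explicit code obeys the random coding bound on the distance enumerator, up to a factor $r^{\epsilon n}$, for all four distances considered in \cite{nozaki}.
\item At rates $R\ge2/3$, an explicit code approaches the GV bound for these distances on all but an exponentially small fraction of its codewords.
\item On every DMC, explicit codes approach the random coding exponent at all rates of at least $5/6$ of the capacity.
\end{enumerate}
To our knowledge, the first two statements are new for the edit distances, and the third is new for general DMCs.
Unlike \cite{cjlw,haeupler}, we neither protect every codeword nor decode efficiently.
The construction borrows Goppa's parity checks \cite{goppa}, position-dependent inner maps as in \cite{thom83}, and the idea from \cite{kt,amd} of storing the key of a hash function in the codeword.
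The main point is that $O(\log n)$ bits suffice to specify good inner maps, and that they can be verified segment by segment.

Section~\ref{sec:def} defines the codes and the enumerators.
Section~\ref{sec:main} states and proves the main results.
Section~\ref{sec:con} summarizes the construction and gives a numerical example.
Section~\ref{sec:conc} lists open problems.

\section{Definitions and Notations}\label{sec:def}

\subsection{Notations}
Put $\intg{a,b}:=\{a,a+1,\dots,b\}$, $\intg{r}:=\intg{0,r-1}$, $e(x):=\exp(2\pi\mathrm{i}x)$, and $|x|^+:=\max\{x,0\}$.
The indicator function is $\1\{\cdot\}$ and the binary entropy function is $h$.
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with the counting measure.

A sequence of codes is \emph{explicit} if a deterministic algorithm constructs the code of length $n$ and encodes any message in time polynomial in $n$.
The polynomial may depend on fixed parameters such as the rate and $\epsilon$.
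Rates are taken to be rational.

We cut words into $L$ blocks from an alphabet $Q$ of size $q$, and we fix an integer $B\ge2$.
We write $F\lesssim G$ if $F\le q^{cL/B}G$ for all large $L$, where $c$ is an absolute constant.
We write $F\approx G$ if $F\lesssim G\lesssim F$.
We always have $q\ge L^2$, so factors such as $2^{O(L)}$ and $(\log q)^{O(L)}$ are $\lesssim1$.

\subsection{Number-Theoretic Codes}
Choose a prime $p$ with $q^{1-1/B}\le p\le2q^{1-1/B}$.
Then $p\ge\sqrt q\ge L$, $(q/p)^L\lesssim1$, and $p\le q$ for large $L$.
Let $2\le k\le L/3$ and $m:=p^k$.
Let $\Tr$ be the trace from $\F_m$ to $\F_p$, and let $\gamma_0,\dots,\gamma_{k-1}$ be a normal basis of $\F_m$ over $\F_p$.
Define the set of \emph{seeds} by
\[
 S:=\Bigl\{\sum_{j=1}^{k-1}s_j\gamma_j \Bigm| s_1,\dots,s_{k-1}\in\F_p\setminus\{0\}\Bigr\}.
\]
The Frobenius map shifts the coordinates cyclically, and the only zero coordinate of a seed is the $0$th.
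Hence every seed has degree $k$ over $\F_p$, and distinct seeds are not conjugate.
We fix an injection of $\F_p\setminus\{0\}$ into $Q$ and also regard a seed as a word in $Q^{k-1}$.

\begin{definition}\label{def:code}
A \emph{labeling} of length $N\le L$ consists of surjections $\pi_1,\dots,\pi_N:Q\to\F_p$.
For each $i$, fix a set $Q_i\subseteq Q$ that $\pi_i$ maps bijectively onto $\F_p$.
For $\vx\in Q^N$ and $s\in S$, put
\[
 \pi(\vx):=(\pi_1(x_1),\dots,\pi_N(x_N)),\qquad
 g_s(\vx):=\sum_{i=1}^N\frac{\pi_i(x_i)}{s-i}\in\F_m .
\]
The \emph{plain code} has $N=L$ and a fixed seed $s_0\in S$.
The \emph{seeded code} has $N=L-k+1$.
They are, respectively, the following subsets of $Q^L$:
\begin{align*}
 C_0&:=\{\vx\in Q_1\times\dots\times Q_N\mid g_{s_0}(\vx)=0\},\\
 C_1&:=\{s\vx\mid s\in S,\ \vx\in Q_1\times\dots\times Q_N,\ g_s(\vx)=0\},
\end{align*}
where $s\vx$ denotes concatenation.
\end{definition}

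In coordinates, $g_s(\vx)=0$ is a system of $k$ congruences modulo $p$.
Thus $C_0$ and $C_1$ are simultaneous congruence (SC) codes in the sense of \cite{nozaki}, with restricted block alphabets.
To treat them together, put $S_0:=\{s_0\}$ and $S_1:=S$, and read $s\vx$ as $\vx$ for the plain code.

\subsection{Distances, Channels, and Enumerators}
We use four distances on $\intg{r}^n$.
The insdel distance counts insertions and deletions, and the Levenshtein distance also allows substitutions.
The Hamming distance counts differing positions, and the Lee distance sums $\min\{|x_i-y_i|,r-|x_i-y_i|\}$ over $i$.
None of them changes when a common prefix is added to both words.

The distance enumerator of a code $C$ is $\sum_iD_i(C)z^i$, where $D_i(C)$ counts the ordered pairs of codewords at distance $i$.
Put
\[
 T_t:=\sum_{i=0}^tD_i(\intg{r}^n),\qquad \mu_t(R):=r^{Rn}\,\frac{T_t}{r^{2n}} .
\]
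Thus $\mu_t(R)$ is the expected number of words, among $r^{Rn}$ uniformly random ones, that lie within distance $t$ of another random word.
The GV bound guarantees a code of size at least $r^{2n}/T_t$ with minimum distance greater than $t$ \cite{tolhuizen}.
Its rate is the solution of $\mu_t(R)=1$.

For channels, rates are in bits.
Let $W$ be a DMC from $\mathcal X$ to $\mathcal Y$ with capacity $\mathsf C(W)$, and let $P$ be a distribution on $\mathcal X$.
The random coding exponent \cite[Ch.~10]{ck} is
\[
 E_{\mathrm r}(R,P,W):=\min_U\bigl\{D(U\|W|P)+|I(P,U)-R|^+\bigr\},\qquad
 E_{\mathrm r}(R,W):=\max_PE_{\mathrm r}(R,P,W).
\]
Here $U$ ranges over the channels from $\mathcal X$ to $\mathcal Y$, $D$ is the conditional divergence, and $I$ is the mutual information.

The next definition covers both distances and channels.
\begin{definition}\label{def:local}
Let $\mathcal F$ be a family of functions $Q^a\times Q^{a'}\to[0,1]$, where $a,a'\in\intg{0,B}$ may vary.
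A weight $K:Q^L\times Q^L\to[0,1]$ is \emph{$\mathcal F$-local} if
\[
 K(\vw,\vw')=\prod_{l=1}^M\kappa_l(\vw_{I_l},\vw'_{J_l}),\qquad \kappa_l\in\mathcal F,\quad M\le3L/B,
\]
where $(I_l)$ and $(J_l)$ are two partitions of $\intg{1,L}$ into intervals, some of which may be empty.
The \emph{$K$-enumerator} of a code $C\subseteq Q^L$ is
\[
 \mathcal E(C;K):=\sum_{\vw,\vw'\in C,\ \vw\ne\vw'}K(\vw,\vw').
\]
Let $V(K)$ be the largest row or column sum of $K$, and put
\[
 K^*:=\sum_{\vx,\vy\in Q^{L-k+1}}\ \max_{s\in S}K(s\vx,s\vy).
\]
\end{definition}

\section{Enumerators for Explicit SC Codes}\label{sec:main}

\subsection{Main Results and Corollaries}
A random subset of $Q^L$ of density $1/m$ has expected $K$-enumerator at most $\|K\|_1/m^2$.
The first theorem gives this main term with explicit error terms.

\begin{theorem}\label{the:local}
Fix $A$ and $B\ge2$.
Suppose that $L$ is large, $L^2\le q\le L^A$, $2\le k\le L/3$, and $\mathcal F$ is given by tables of rational numbers with at most $q^A$ bits in total.
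Then labelings with the following properties can be found deterministically in time polynomial in $L$.
We have $|C_0|\approx|C_1|\approx q^L/m$, and every $\mathcal F$-local $K$ satisfies
\begin{align}
 \mathcal E(C_0;K)&\lesssim\frac{\|K\|_1}{m^2}
   +\sqrt{\|K\|_1}\Biggl(1+\frac{\sqrt{V(K)}}{m}+\sqrt{\frac{q^L}{m^3}}\Biggr),\label{eq:plain}\\
 \mathcal E(C_1;K)&\lesssim\frac{\|K\|_1}{m^2}
   +\sqrt{\|K\|_1}\Biggl(m+\sqrt{\frac{V(K)}{m}}\Biggr)+\frac{K^*}{m}.\label{eq:seeded}
\end{align}
\end{theorem}

\begin{theorem}\label{the:dist}
Fix $r\ge2$, $R\in[2/3,1)$, and $\epsilon>0$.
For all large $n$, there is an explicit code $C\subseteq\intg{r}^n$ with $|C|\ge r^{(R-\epsilon)n}$ for which the following hold for all four distances.
\begin{enumerate}
\item For every $t$ with $\mu_t(R)\le1$,
\begin{equation}\label{eq:sqrt}
 \frac1{|C|}\sum_{i=1}^tD_i(C)\le r^{\epsilon n}\sqrt{\mu_t(R)} .
\end{equation}
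\item If $R\ge5/6$, then for every $t$,
\begin{equation}\label{eq:random}
 \frac1{|C|}\sum_{i=1}^tD_i(C)\le r^{\epsilon n}\mu_t(R).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gv}
Fix $r\ge2$, $R\in[2/3,1)$, and $\gamma>0$.
For all large $n$, there is an explicit $r$-ary code of rate at least $R-\gamma/4$ with the following property.
For each of the four distances and each $t$ with $\mu_t(R)\le r^{-\gamma n}$, at most a fraction $r^{-\gamma n/4}$ of the codewords have another codeword within distance $t$.

In particular, let $\delta\in(0,1/2)$ satisfy $h(\delta)<1/6$.
There are explicit binary codes of rate arbitrarily close to $1-2h(\delta)$ in which all but an exponentially small fraction of the codewords can be recovered from every pattern of at most $\delta n$ insertions and deletions.
\end{corollary}

\begin{theorem}\label{the:dmc}
Fix finite alphabets $\mathcal X,\mathcal Y$, a rational distribution $P$ on $\mathcal X$, a rate $R>0$, and $\epsilon>0$.
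For all large $n$, there are an explicit code with at least $2^{Rn}$ messages and a decoder such that, on every DMC $W$ from $\mathcal X$ to $\mathcal Y$ with $R\ge\frac56I(P,W)$, the average error probability is at most
\[
 2^{-n(E_{\mathrm r}(R,P,W)-\epsilon)}.
\]
Neither the code nor the decoder depends on $W$.
\end{theorem}

\begin{corollary}\label{cor:rel}
Let $W$ be any DMC, $\frac56\mathsf C(W)\le R<\mathsf C(W)$, and $\epsilon>0$.
There are explicit codes of rate at least $R$ whose average error probability under maximum likelihood decoding is at most $2^{-n(E_{\mathrm r}(R,W)-\epsilon)}$ for all large $n$.
If $R$ also exceeds the critical rate, this exponent is within $\epsilon$ of the best exponent of any codes of rate $R$.
\end{corollary}

\subsection{Proofs}
We use two lemmas, which are proved in the Appendix.
For $s\in S$ and $\alpha\in\F_m$, define $\xi^{s,\alpha}\in\F_p^N$ by
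\[
 \xi^{s,\alpha}_i:=\Tr\Bigl(\frac{\alpha}{s-i}\Bigr),
 \qquad\text{so that}\qquad
 \Tr(\alpha g_s(\vx))=\xi^{s,\alpha}\cdot\pi(\vx).
\]

\begin{lemma}\label{lem:goppa}
Let $s,s'\in S$ and $Z\subseteq\intg{1,N}$.
\begin{enumerate}
\item If $|Z|\le k$, then $\xi^{s,\alpha}$ vanishes on $Z$ for exactly $mp^{-|Z|}$ values of $\alpha$.
\item If $s\ne s'$ and $|Z|\le2k$, then $\xi^{s,\alpha}+\xi^{s',\beta}$ vanishes on $Z$ for exactly $m^2p^{-|Z|}$ pairs $(\alpha,\beta)$.
\item The vectors $u\in\F_p^N$ with $\sum_iu_i/(s-i)=0$ form a linear code of dimension $N-k$ and minimum Hamming distance greater than $k$.
\end{enumerate}
\end{lemma}

Let $\nu(c)$ be the number of zero entries of a vector $c$.
By part 1, $\nu(\xi^{s,\alpha})<k$ for $\alpha\ne0$.
Grouping the $\alpha$ by their zero sets gives
\begin{equation}\label{eq:zeros}
 \sum_{\alpha\ne0}q^{\nu(\xi^{s,\alpha})}\le\sum_{|Z|<k}m\,(q/p)^{|Z|}\lesssim m .
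\end{equation}

A \emph{test} consists of indices $i_1,\dots,i_v\in\intg{1,N}$, where $0\le v\le2B$, and a function $f:Q^v\to[0,\infty)$.
We require that $f(\vz)=0$ unless the points $(i_1,z_1),\dots,(i_v,z_v)$ are pairwise distinct.

\begin{lemma}\label{lem:label}
Let a list of tests be given by rational tables of total size polynomial in $q$, and let $q$ be large.
In deterministic time polynomial in $q$, one can find a labeling such that every test in the list and every $c\in\F_p^v$ satisfy
\begin{equation}\label{eq:test}
 \Biggl|\sum_{\vz\in Q^v}f(\vz)\,e\Bigl(\frac1p\sum_{a=1}^vc_a\pi_{i_a}(z_a)\Bigr)\Biggr|\le q^{1+\nu(c)/2}\|f\|_2 .
\end{equation}
\end{lemma}

\subsubsection{Proof of Theorem \ref{the:local}}
Fix $j\in\{0,1\}$.
Lemma~\ref{lem:goppa} gives $|C_j|=|S_j|p^{N-k}\approx q^L/m$.

\emph{Step 1: Choice of the labeling.}
Let $K$ be $\mathcal F$-local and $s,s'\in S_j$.
Put
\[
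 K_{s,s'}(\vx,\vy):=K(s\vx,s'\vy),\qquad
 F_s(\vx):=\sum_{\vw'\in Q^L}K(s\vx,\vw').
\]
Call $i\in\intg{1,N}$ \emph{aligned} if $x_i$ and $y_i$ are arguments of the same factor of $K$.
For a set $\Gamma$ of aligned indices, let $K^\Gamma_{s,s'}$ be $K_{s,s'}$ times the indicator that $x_i=y_i$ for $i\in\Gamma$ and $x_i\ne y_i$ for all other aligned $i$.
Then $K_{s,s'}=\sum_\Gamma K^\Gamma_{s,s'}$, with at most $2^N$ terms.

Identify $y_i$ with $x_i$ for $i\in\Gamma$.
Then $K^\Gamma_{s,s'}$ is a product of $M$ tests in disjoint sets of variables.
The same is true of the row sums $F_s$ and of the analogous column sums.
Each of these tests is determined by a member of $\mathcal F$, two intervals, at most $2B$ seed blocks, and either a subset of at most $B$ aligned indices or the side that is summed out.
Hence only polynomially many tests occur as $K,s,s',\Gamma$ vary.
We apply Lemma~\ref{lem:label} to all of them.

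For $\xi,\eta\in\F_p^N$, put
\begin{align*}
 \chi_{\xi,\eta}(\vx,\vy)&:=e\bigl((\xi\cdot\pi(\vx)+\eta\cdot\pi(\vy))/p\bigr),\\
 \nu_\Gamma(\xi,\eta)&:=|\{i\notin\Gamma\mid\xi_i=0\}|+|\{i\notin\Gamma\mid\eta_i=0\}|+|\{i\in\Gamma\mid\xi_i+\eta_i=0\}|.
\end{align*}
Multiplying \eqref{eq:test} over the $M$ factors and using $q^M\lesssim1$, we obtain
\begin{equation}\label{eq:char}
 \Bigl|\sum_{\vx,\vy}K^\Gamma_{s,s'}(\vx,\vy)\chi_{\xi,\eta}(\vx,\vy)\Bigr|\lesssim q^{\nu_\Gamma(\xi,\eta)/2}\|K_{s,s'}\|_2 .
\end{equation}

The bound \eqref{eq:char} also holds when the sum is restricted to $\pi(\vx)\ne\pi(\vy)$.
Indeed,
\[
 \chi_{\xi,\eta}\,\1\{\pi(\vx)=\pi(\vy)\}=p^{-N}\sum_{c\in\F_p^N}\chi_{\xi+c,\eta-c}.
\]
Apply \eqref{eq:char} to each term on the right.
The contribution of $i\in\Gamma$ to $\nu_\Gamma$ does not depend on $c$.
For $i\notin\Gamma$, the average over $c_i$ of $q^{(\1\{\xi_i+c_i=0\}+\1\{\eta_i-c_i=0\})/2}$ is at most $1+2q/p$.
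Since $(1+2q/p)^N\lesssim1$, the sum over $\pi(\vx)=\pi(\vy)$ obeys \eqref{eq:char}, and so does its complement.

\emph{Step 2: The double character sum.}
Define weights $0\le K'_{s,s'}\le K_{s,s'}$ as follows.
For the plain code, let $K'_{s_0,s_0}$ be the sum of the $K^\Gamma_{s_0,s_0}$ with $|\Gamma|<N-k$.
For the seeded code, let
\[
 K'_{s,s}:=K_{s,s}\1\{\pi(\vx)\ne\pi(\vy)\},\qquad K'_{s,s'}:=K_{s,s'}\quad(s\ne s').
\]
Two distinct codewords with the same seed have distinct label vectors, which differ in more than $k$ positions by Lemma~\ref{lem:goppa}.
So every pair of distinct codewords keeps its full weight, and
\begin{equation}\label{eq:count}
 \mathcal E(C_j;K)\le\sum_{s,s'\in S_j}\sum_{\vx,\vy\in Q^N}K'_{s,s'}(\vx,\vy)\,\1\{g_s(\vx)=0\}\,\1\{g_{s'}(\vy)=0\}.
\end{equation}
As in \cite[Theorem~1]{nozaki}, expand both indicators in characters.
Separating the terms with $\alpha=0$ or $\beta=0$ gives
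\begin{equation}\label{eq:expand}
 \1\{g_s(\vx)=0\}\1\{g_{s'}(\vy)=0\}
 =\frac{\1\{g_s(\vx)=0\}+\1\{g_{s'}(\vy)=0\}}{m}-\frac1{m^2}
 +\frac1{m^2}\sum_{\alpha\ne0,\ \beta\ne0}\chi_{\xi^{s,\alpha},\xi^{s',\beta}}(\vx,\vy).
\end{equation}
We substitute this into \eqref{eq:count} and drop the negative term.
A term of the last sum is \emph{degenerate} if $s=s'$ and $\beta=-\alpha$, and \emph{generic} otherwise.

\emph{Step 3: The terms with one indicator.}
By \eqref{eq:test} for the factors of $F_s$, and by \eqref{eq:zeros},
\[
 \sum_{\vx}F_s(\vx)\1\{g_s(\vx)=0\}
 \le\frac{\|F_s\|_1}{m}+\frac{q^M\|F_s\|_2}{m}\sum_{\alpha\ne0}q^{\nu(\xi^{s,\alpha})/2}
 \lesssim\frac{\|F_s\|_1}{m}+\|F_s\|_2 .
\]
We have $\sum_s\|F_s\|_1\le\|K\|_1$ and $\sum_s\|F_s\|_2^2\le V(K)\|K\|_1$.
The column sums are treated in the same way.
By the Cauchy--Schwarz inequality, the first fraction in \eqref{eq:expand} contributes
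\begin{equation}\label{eq:one}
 \lesssim\frac{\|K\|_1}{m^2}+\frac{\sqrt{|S_j|\,V(K)\,\|K\|_1}}{m}.
\end{equation}

\emph{Step 4: The generic terms.}
Fix $s,s',\Gamma$.
For a generic pair $(\alpha,\beta)$, let $Z_1,Z_2,Z_3$ be the three sets in the definition of $\nu_\Gamma(\xi^{s,\alpha},\xi^{s',\beta})$.
We count the generic pairs that give the same three sets.

Since $\alpha,\beta\ne0$, we have $|Z_1|,|Z_2|<k$.
So there are at most $m^2p^{-|Z_1|-|Z_2|}$ such pairs.
There are also at most $m^2p^{-|Z_3|}$ of them.
For $s\ne s'$, this follows from part 2 of Lemma~\ref{lem:goppa}, which first shows that $|Z_3|<2k$.
For $s=s'$, it follows from part 1 applied to $\alpha+\beta\ne0$.

The geometric mean of the two bounds is $m^2p^{-\nu_\Gamma/2}$.
There are at most $4^N$ triples of sets, and $\nu_\Gamma\le2N$.
Hence
\[
 \sum_{(\alpha,\beta)\text{ generic}}q^{\nu_\Gamma(\xi^{s,\alpha},\xi^{s',\beta})/2}\le4^N(q/p)^Nm^2\lesssim m^2 .
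\]
Now use \eqref{eq:char}, in its restricted form when $j=1$ and $s=s'$, and sum over $\Gamma$.
Since $0\le K\le1$, the generic terms contribute
\begin{equation}\label{eq:generic}
 \lesssim\sum_{s,s'\in S_j}\|K_{s,s'}\|_2\le|S_j|\,\|K\|_2\le|S_j|\sqrt{\|K\|_1}.
\end{equation}

\emph{Step 5: The degenerate terms.}
Consider the plain code.
Only sets with $|\Gamma|<L-k$ occur, and $\nu_\Gamma(\xi,-\xi)\le|\Gamma|+2\nu(\xi)$.
By \eqref{eq:char} and \eqref{eq:zeros}, the degenerate terms contribute
\[
 \lesssim\frac1{m^2}\,q^{(L-k)/2}\,m\,\|K\|_2\le\sqrt{\frac{q^L\|K\|_1}{m^3}} .
\]
Adding \eqref{eq:one} and \eqref{eq:generic} with $|S_0|=1$ proves \eqref{eq:plain}.

Consider the seeded code.
For each $s$, the degenerate characters sum to $m\1\{g_s(\vx)=g_s(\vy)\}-1$.
If $\pi(\vx)\ne\pi(\vy)$, then
\[
 \sum_{i=1}^N\frac{\pi_i(x_i)-\pi_i(y_i)}{X-i}
\]
is a nonzero rational function of $X$ whose numerator has degree less than $N$.
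So $g_s(\vx)=g_s(\vy)$ holds for fewer than $N$ seeds.
Summing over $s$ first, we see that the degenerate terms contribute at most $NK^*/m$.
Adding \eqref{eq:one} and \eqref{eq:generic} with $|S_1|\le m$ proves \eqref{eq:seeded}.
\hfill\IEEEQED

\subsubsection{Proof of Theorem \ref{the:dist}}
Put $b:=\lceil2\log_rn\rceil$, $Q:=\intg{r}^b$, $L:=\lfloor n/b\rfloor$, and $k:=\lfloor(1-R)L\rfloor$.
We may assume $n=bL$.
Indeed, padding with a fixed prefix of fewer than $b$ symbols preserves the distances, does not decrease $T_t$, and changes the powers of $r$ below only by polynomial factors.
Then $q^L=r^n$, $m\approx r^{(1-R)n}$, and
\begin{equation}\label{eq:norm}
 |C_j|\approx r^n/m\approx r^{Rn},\qquad T_t/m^2\approx|C_j|\,\mu_t(R).
\end{equation}
We choose $B$ so large that all factors hidden by $\lesssim$ are at most $r^{\epsilon n}$.

\emph{Reduction to local weights.}
Suppose $\dist(\vw,\vw')\le t$.
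Cut an optimal alignment of the two words into consecutive pieces $(\vw^{(l)},\vw'^{(l)})$.
For the Hamming and Lee distances, use the alignment that matches equal positions.
We can arrange that each piece has total length at most $Bb$, and each piece except the last has total length at least $Bb-1$.
There are $M\le3L/B$ pieces, and their distances $t_l$ sum to $\dist(\vw,\vw')$.

Record the lengths of all pieces, the numbers $t_l$, and the values of the at most $2M$ blocks that meet more than one piece.
For large $n$, there are at most $q^{3M}$ records with $M$ pieces, so the number of records is $\lesssim1$.
Let $K$ be the indicator of the pairs that have the recorded block values and the recorded distances $t_l$ on the recorded pieces.
Concatenating alignments shows that all these pairs are within distance $t$.

Assign each block to the piece that contains its first symbol.
Each piece receives at most $B$ blocks of each word.
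The condition on a piece involves only its own blocks and recorded values, so $K$ factors as in Definition~\ref{def:local}.
A factor is determined by two offsets, two lengths, one distance, and at most four recorded blocks.
Thus one family $\mathcal F$ of at most $q^5$ functions serves for all four distances and all $t$.
Its tables can be computed in polynomial time.

We apply Theorem~\ref{the:local} to this family.
The sum $\sum_{i=1}^tD_i(C_j)$ is at most the sum of $\mathcal E(C_j;K)$ over the records, so it suffices to bound each term.

\emph{The parameters of $K$.}
Let $V_t$ be the size of the largest ball of radius $t$.
Then
\begin{equation}\label{eq:param}
 \|K\|_1\le T_t,\qquad V(K)\le V_t,\qquad K^*\le T_t/q^{k-1}\lesssim T_t/m .
\end{equation}
For the last bound, note that if $\dist(s\vx,s\vy)\le t$ for one prefix $s$, then the same holds for all $q^{k-1}$ prefixes.

We claim that
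\begin{equation}\label{eq:ball}
 V_t\le(T_t/r^n)^2 .
\end{equation}
For the Hamming and Lee distances, all balls have size $T_t/r^n$, so this is clear.
Put $\tau:=\min\{t,n\}$ for the Levenshtein distance and $\tau:=\min\{\lfloor t/2\rfloor,n\}$ for the insdel distance.
Every ball of radius $t$ contains a Hamming ball of radius $\tau$, whose size is
\[
 H:=\sum_{i=0}^\tau\binom ni(r-1)^i .
\]
Conversely, every word in the ball shares a subsequence of length $n-\tau$ with the center.
The center has at most $\binom n\tau\le H$ such subsequences, and each has exactly $H$ supersequences of length $n$ \cite{cs}.
Hence $V_t\le H^2\le(T_t/r^n)^2$.

\emph{The case $R\ge5/6$.}
Take $C:=C_1$.
Here $m^6\le r^n\le T_t$, so $m\sqrt{T_t}\le T_t/m^2$.
The geometric mean of \eqref{eq:ball} and $V_t\le r^n$ gives $V_t\le T_tr^{-n/2}\le T_t/m^3$.
Hence $\sqrt{T_tV_t/m}\le T_t/m^2$.
Now \eqref{eq:seeded} and \eqref{eq:param} give $\mathcal E(C;K)\lesssim T_t/m^2$.
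With \eqref{eq:norm}, this proves \eqref{eq:random}, which implies \eqref{eq:sqrt}.

\emph{The case $2/3\le R<5/6$.}
Take $C:=C_0$ and suppose $\mu_t(R)\le1$.
Then $T_t/r^n\lesssim m$, and \eqref{eq:ball} gives $V_t\lesssim m^2$.
Also $m^3\le r^n$.
So \eqref{eq:plain} yields
\[
 \mathcal E(C;K)\lesssim\frac{T_t}{m^2}+\sqrt{\frac{r^nT_t}{m^3}}\approx|C|\Bigl(\mu_t(R)+\sqrt{\mu_t(R)}\Bigr),
\]
which proves \eqref{eq:sqrt}.
\hfill\IEEEQED

\subsubsection{Proof of Corollary \ref{cor:gv}}
The left side of \eqref{eq:sqrt} bounds the fraction of codewords that have another codeword within distance $t$.
Take $\epsilon=\gamma/4$.

A codeword with no other codeword within insdel distance $t=2\lfloor\delta n\rfloor$ can be recovered from any $\lfloor\delta n\rfloor$ insertions and deletions.
For $r=2$, the bound $V_t\le H^2$ gives $T_t\le2^{(1+2h(\delta))n}$.
Thus the first assertion applies whenever $2/3\le R\le1-2h(\delta)-\gamma$.
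\hfill\IEEEQED

\subsubsection{Proof of Theorem \ref{the:dmc}}
We use the standard estimates for types \cite[Ch.~2]{ck}.
Put $\lambda:=6R/5$.
Let $b$ be the least multiple of a common denominator of $P$ with $2^{\lambda b}\ge n^2$.
Put $q:=\lceil2^{\lambda b}\rceil$, $L:=\lfloor n/b\rfloor$, and $k:=\lfloor L/6\rfloor$.
Then
\[
 m^6\le q^L,\qquad m\approx2^{(\lambda-R)n},\qquad|C_1|\approx2^{Rn}.
\]

\emph{The inner words.}
Let $\mathcal T_P\subseteq\mathcal X^b$ be the type class of $P$.
For a joint type $J$ with both marginals equal to $P$, let $\theta_J$ be the probability that two independent uniform words of $\mathcal T_P$ have joint type $J$.
This probability is unchanged if one word is fixed, or if $J$ is transposed.
We need words $\phi(a)\in\mathcal T_P$, $a\in Q$, not necessarily distinct, such that for all $a$ and $J$,
\begin{equation}\label{eq:inner}
 |\{a'\ne a\mid(\phi(a),\phi(a'))\text{ has joint type }J\}|\le b^{O(1)}q\,\theta_J .
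\end{equation}

To find them, take a prime $p'\ge\max\{2q,|\mathcal T_P|\}$ of size polynomial in $n$.
Take a map $\psi:\F_{p'}\to\mathcal T_P$ whose fibers have size at most $2p'/|\mathcal T_P|$.
For uniform $u,u'\in\F_{p'}$, the words $\psi(ua+u')$, $a\in\intg{1,2q}$, are pairwise independent.
For each $a$, divide the count in \eqref{eq:inner} for these words by $\theta_J$ and sum over $J$.
The result has expectation at most $4q(b+1)^{|\mathcal X|^2}$.
Search for a pair $(u,u')$ for which the average over $a$ meets this bound, and keep the $q$ best indices.
They satisfy \eqref{eq:inner}.

\emph{The weights.}
For a conditional type $U$, let $\mathcal T_U(\phi(a))\subseteq\mathcal Y^b$ be the set of outputs of conditional type $U$ given $\phi(a)$.
Define
\[
 \kappa_{U,U'}(a,a'):=\frac{|\mathcal T_U(\phi(a))\cap\mathcal T_{U'}(\phi(a'))|}{|\mathcal T_U(\phi(a))|}\in[0,1].
\]
This number depends only on the joint type $J$ of $(\phi(a),\phi(a'))$.
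A fixed output has conditional type $U'$ given a uniform word of $\mathcal T_P$ with probability at most $b^{O(1)}2^{-bI(P,U')}$.
So the average of $\kappa_{U,U'}$ with weights $\theta_J$ obeys the same bound.
By \eqref{eq:inner}, every row sum and every column sum of $\kappa_{U,U'}$ is at most
\begin{equation}\label{eq:row}
 1+b^{O(1)}q\,2^{-bI(P,U')}\le b^{O(1)}2^{b|\lambda-I(P,U')|^+}.
\end{equation}
For sequences $\vect U=(U_i)$ and $\vect U'=(U'_i)$ of $L$ conditional types, put
\[
 K_{\vect U,\vect U'}(\vw,\vw'):=\prod_{i=1}^L\kappa_{U_i,U'_i}(w_i,w'_i),\qquad
 \Delta(\vect U):=\prod_{i=1}^L2^{b|\lambda-I(P,U_i)|^+}.
\]
Grouping $B$ factors at a time shows that all these weights are local for one family $\mathcal F$.
This family does not depend on $W$ and can be tabulated in polynomial time.
Let $C_1$ be the seeded code that Theorem~\ref{the:local} gives for it.

\emph{The code and the decoder.}
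The messages are the words $\vw\in C_1$.
We send $\phi(w_1)\cdots\phi(w_L)$ and ignore the remaining channel uses.
A received word and a message determine a sequence $\vect U$ of conditional types, one for each block.
The decoder selects the message with the least $\Delta(\vect U)$, and ties count as errors.

The probability that the transmitted message has the sequence $\vect U$ does not depend on the message.
It is at most $2^{-b\sum_iD(U_i\|W|P)}$.
Given this event, the output is uniform on $\prod_i\mathcal T_{U_i}(\phi(w_i))$.
So the conditional error probability, averaged over the messages, is at most
\[
 \sum_{\vect U':\,\Delta(\vect U')\le\Delta(\vect U)}\frac{\mathcal E(C_1;K_{\vect U,\vect U'})}{|C_1|}.
\]
Write $\Delta:=\Delta(\vect U)$ and suppose $\Delta\le m$.
For each weight $K$ in this sum, \eqref{eq:row} gives
\[
 V(K)\lesssim\Delta,\qquad\|K\|_1\lesssim q^L\Delta,\qquad K^*\lesssim q^{L-k+1}\Delta\lesssim q^L\Delta/m .
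\]
For $K^*$, we bound the factors on the seed blocks by $1$.
Since $m^6\le q^L$ and $\Delta\ge1$, \eqref{eq:seeded} gives $\mathcal E(C_1;K)\lesssim q^L\Delta/m^2$.
There are only $b^{O(L)}\lesssim1$ sequences of types.
Hence the conditional error probability is $\lesssim\min\{1,\Delta/m\}$, which is trivially true for $\Delta>m$ as well.

\emph{The exponent.}
Use $m\approx2^{(\lambda-R)n}$ and $\lambda-|\lambda-I|^+=\min\{I,\lambda\}$.
The error probability is then $\lesssim\max_{\vect U}2^{-bL\Phi(\vect U)}$, where
\[
 \Phi(\vect U):=\frac1L\sum_{i=1}^LD(U_i\|W|P)+\Bigl|\frac1L\sum_{i=1}^L\min\{I(P,U_i),\lambda\}-R\Bigr|^+ .
\]
By assumption, $I(P,W)\le\lambda$.
If $I(P,U_i)>\lambda$, replace $U_i$ by a channel on the segment from $W$ to $U_i$ whose mutual information equals $\lambda$.
This does not increase $\Phi$, because the divergence is convex and vanishes at $W$.
Let $\bar U$ be the average of the resulting channels.
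The divergence and the mutual information are both convex in the channel, so
\[
 \Phi(\vect U)\ge D(\bar U\|W|P)+|I(P,\bar U)-R|^+\ge E_{\mathrm r}(R,P,W).
\]
Taking $B$ large, we lose an arbitrarily small amount in the rate and in the exponent.
To obtain at least $2^{Rn}$ messages, run the construction at a slightly larger rate.
This preserves the assumption on $W$, and $E_{\mathrm r}(R,P,W)$ is $1$-Lipschitz in $R$.
\hfill\IEEEQED

\subsubsection{Proof of Corollary \ref{cor:rel}}
The function $E_{\mathrm r}(R,P,W)$ is continuous in $P$ \cite[Ch.~10]{ck}.
Choose a rational $P$ that comes within $\epsilon/2$ of its maximum.
Since $I(P,W)\le\mathsf C(W)\le6R/5$, Theorem~\ref{the:dmc} applies with $\epsilon/2$.
Maximum likelihood decoding minimizes the average error probability.
Finally, the sphere packing exponent bounds the exponent of any codes of rate $R$, and it equals $E_{\mathrm r}(R,W)$ above the critical rate \cite[Ch.~10]{ck}.
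\hfill\IEEEQED

\section{Construction of the Codes}\label{sec:con}

\subsection{Algorithm}
Algorithm~\ref{alg:con} collects the steps for the seeded code.
The plain code uses $s=s_0$ and does not send it.
The field $\F_m$ and a normal basis can be found deterministically in time polynomial in $p$ and $k$ \cite{shoup,lenstra}, and $p$ is polynomial in $n$.
The linear system has a unique solution by Lemma~\ref{lem:goppa}.
Hence all the codes above are explicit.
The degree of the polynomial grows as $\epsilon$ decreases.

\begin{algorithm}[h]
\caption{Construction and encoding of $C_1$}\label{alg:con}
\begin{algorithmic}[1]
\REQUIRE Parameters $B,q,L,k$, a family $\mathcal F$, and a message $(s,u_1,\dots,u_{N-k})\in S\times\F_p^{N-k}$
\ENSURE A codeword of $C_1$
\STATE List the tests from Step 1 of the proof of Theorem~\ref{the:local}
\STATE Find a labeling by Lemma~\ref{lem:label}, and choose $Q_1,\dots,Q_N$
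\STATE Solve $\sum_{i=1}^Nu_i/(s-i)=0$ for $u_{N-k+1},\dots,u_N\in\F_p$
\STATE For each $i$, take the block $x_i\in Q_i$ with $\pi_i(x_i)=u_i$
\STATE Output $s\vx$
\end{algorithmic}
\end{algorithm}

\subsection{Numerical Example}
Table~\ref{tab:rates} lists rates that Corollary~\ref{cor:gv} approaches for a fraction $\delta$ of insertions and deletions.
For an asymmetric example, the Z-channel with crossover probability $1/2$ has capacity $\log_2(5/4)=0.3219\ldots$.
Corollary~\ref{cor:rel} approaches its random coding exponent at every rate from $0.269$ up to the capacity.

\begin{table}[h]
\centering
\caption{Binary rates approached with all but an exponentially small fraction of the codewords protected}\label{tab:rates}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\delta$ & 0.001 & 0.005 & 0.010 & 0.020 & 0.024\\ \hline
$1-2h(\delta)$ & 0.977 & 0.909 & 0.838 & 0.717 & 0.673\\ \hline
\end{tabular}
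\end{table}

\section{Conclusion and Future Works}\label{sec:conc}
At high rates, explicit SC codes obey the pair-counting bounds of random codes, up to an arbitrarily small loss in the exponent.
This includes the edit distances and asymmetric channels.

Three problems remain open.
The first is to reach lower rates; the thresholds $2/3$ and $5/6$ come from using only square-root cancellation.
The second is to avoid the exceptional codewords in Corollary~\ref{cor:gv} efficiently, which would give the GV bound for the minimum distance.
The third is to decode efficiently.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:goppa}]
Let $G_s$ be the minimal polynomial of $s$ over $\F_p$.
It has degree $k\ge2$, so it has no root in $\F_p$.
Write
\[
 \sum_{j=0}^{k-1}\frac{\alpha^{p^j}}{s^{p^j}-X}=\frac{H_{s,\alpha}(X)}{G_s(X)} .
\]
The left side is invariant under the Frobenius map on the coefficients, so $H_{s,\alpha}\in\F_p[X]$.
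The poles are distinct.
Hence the $\F_p$-linear map $\alpha\mapsto H_{s,\alpha}$ is injective, and so it is a bijection onto the polynomials of degree less than $k$.
Since $\xi^{s,\alpha}_i=H_{s,\alpha}(i)/G_s(i)$, part 1 follows by interpolation.

For $s\ne s'$, the polynomials $G_s$ and $G_{s'}$ are coprime.
Hence $(\alpha,\beta)\mapsto H_{s,\alpha}G_{s'}+H_{s',\beta}G_s$ is a bijection onto the polynomials of degree less than $2k$.
Interpolation gives part 2.

The code in part 3 is the dual of $\{\xi^{s,\alpha}\mid\alpha\in\F_m\}$.
By part 1, it has a parity check matrix with $k$ rows in which any $k$ columns are independent.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:label}]
Let $\ell$ be a large constant.
Since $Nq\le p^3$, there is an injection $\iota:\intg{1,N}\times Q\to\F_{p^3}$.
Choose a uniformly random polynomial $G$ over $\F_{p^3}$ of degree less than $4B\ell$.
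Let $\pi_i(z)$ be the trace of $G(\iota(i,z))$ to $\F_p$.
These values are uniform and $4B\ell$-wise independent.

Fix a test $f$ and a vector $c$.
Let $\bar f$ be obtained from $f$ by summing out the variables with $c_a=0$.
The Cauchy--Schwarz inequality gives
\[
 \|\bar f\|_2\le q^{\nu(c)/2}\|f\|_2 .
\]
The sum $Y$ on the left of \eqref{eq:test} is the corresponding sum for $\bar f$, in which all coefficients are nonzero.
If no variable remains, \eqref{eq:test} already follows.

Otherwise, expand $\mathbb E|Y|^{2\ell}$ as a sum over $2\ell$ tuples of points $(i_a,z_a)$ from the support of $\bar f$.
A term has expectation zero if some point occurs exactly once.
In every other term, bound the expected phase by $1$.
Group these terms by the pattern of equalities among their points.
There are at most $(4B\ell)^{4B\ell}$ patterns.

Fix a pattern, and use one summation variable for each class of equal points.
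The points within a tuple are distinct, so each variable occurs in at least two different copies of $\bar f$.
For two or more non-negative functions $f_j$, the Cauchy--Schwarz inequality and $\|\cdot\|_\infty\le\|\cdot\|_2$ give
\[
 \sum_z\prod_jf_j(z)\le\prod_j\Bigl(\sum_zf_j(z)^2\Bigr)^{1/2}.
\]
Applying this to one variable after another bounds the contribution of the pattern by $\|\bar f\|_2^{2\ell}$.
Therefore
\[
 \mathbb E|Y|^{2\ell}\le(4B\ell)^{4B\ell}\|\bar f\|_2^{2\ell}.
\]
By Markov's inequality, $|Y|>\frac q2\|\bar f\|_2$ has probability $O(q^{-2\ell})$.

Next fix $i$ and $u\in\F_p$.
The number $|\pi_i^{-1}(u)|$ is a sum of $2\ell$-wise independent indicators, with mean $q/p\ge q^{1/B}/2$.
Its central moment of order $2\ell$ is $O((q/p)^\ell)$.
So it is zero with probability $O(q^{-\ell/B})$.

The number of pairs $(f,c)$ and $(i,u)$ is at most a power of $q$ that does not depend on $\ell$.
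For large $\ell$, some $G$ therefore makes every $\pi_i$ surjective and satisfies every instance of \eqref{eq:test} with a factor $2$ to spare.
There are only $p^{12B\ell}$ polynomials $G$, and we try all of them.
Each sum has at most $q^{2B}$ terms.
Because of the spare factor, it suffices to compute the roots of unity to $O(\log q)$ bits.
\end{IEEEproof}

\end{document}
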